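# Incremental Input State Stability of Gated Graph Neural Networks: Unbounded Inputs and a Sharp Threshold for Wide, Fully Driven Gaussian Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give sufficient conditions for the incremental input-to-state stability (δISS) of Gated Graph Neural Networks (GGNNs) on time-varying graphs whose support matrices are bounded in ∞-norm. Our theorem contains the strict form of the condition of Marino, Pacchierotti and Robuffo Giordano, and it does not need bounded inputs. Its main part is a family of tests that combine the $\ell_1$ and $\ell_2$ norms.

This family is asymptotically exact for layers with $F$ features, zero biases and i.i.d. Gaussian recurrent weights of standard deviation $gF^{-2/3}$, provided the inputs can drive the state and both gates independently. We identify a constant $g_*$ such that, with probability tending to one, a test succeeds if $g<g_*$, and the layer is not δISS on some admissible sequence of nonsymmetric supports if $g>g_*$. In the same model, the earlier condition already fails at standard deviation $3F^{-1}$, and one-step contraction in every constant quadratic norm fails at $5F^{-3/4}$. The sufficient conditions extend to deep networks and bounded delays.

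**Index Terms:** distributed control, graph neural network, incremental stability, random matrices

## I. INTRODUCTION

A team of agents that communicate only with their neighbors needs a control law that works for many team sizes and topologies. Graph neural networks suit this task because all agents share one set of weights. Gated Graph Neural Networks (GGNNs) [2] add a memory, so the learned controller becomes a dynamical system. It should forget its initial state and react mildly to small input errors. Incremental input-to-state stability (δISS) [13] expresses both requirements.

Weight inequalities that imply δISS are known for GRUs [3], LSTMs [4], minimal gated units [5] and chaos-free networks [6]. For networks without gates, less restrictive tests come from linear matrix inequalities in a constant quadratic metric [7], [8] and from weighted $\ell_1$ and $\ell_\infty$ norms [9]. The results of [8] also cover ungated graph networks.

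For GGNNs, the best condition we know is Theorem 2 of Marino, Pacchierotti and Robuffo Giordano [1], which is used again in [10]. It assumes unity-bounded inputs and bounds a one-step Lipschitz constant in the ∞-norm. How far it is from being necessary was left open.

A separate line of work studies gated networks with random weights. Mean-field theory predicts that inputs can destabilize them [11], and linearization at the origin gives a critical weight scale of order $F^{-1/2}$ for width $F$ [12]. These analyses do not treat the worst input sequence, which is what δISS requires.

This work improves the theorem of [1] in three ways.

1. We remove the input bound and give conditions that do not involve the input weights.
2. We give a closed-form test that certifies wide, zero-bias Gaussian layers up to standard deviation of order $F^{-2/3}$. The condition of [1] stops at order $F^{-1}$. For fully driven layers (Assumption 2), one-step contraction in any constant quadratic norm fails at order $F^{-3/4}$.
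3. For fully driven layers in this model, refinements of the test reach the true δISS threshold over the admissible graphs, including its leading constant.

The proofs use variational equations [14], vector comparison functions [15], and the splitting of vectors into sparse and spread parts familiar from random matrix theory [16]. The new ingredient is a two-step loop created by the gates, which spreads a perturbation over all features and then concentrates it on a few.

Section II fixes the model. Sections III, IV and V treat one layer, deep networks and delays. Section VI measures the conservatism of the conditions, and Section VII concludes. The proofs are in the Appendix.

## II. PRELIMINARIES

Consider $N$ agents with support matrix $S(t)\in\mathbb R^{N\times N}$. A graph signal $v$ has one row $v_i$ per agent, and we write $|v|_p=\max_i\|v_i\|_p$. The symbol $\circ$ is the entrywise product, and $\chi_+=\max(\chi,0)$.

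### A. Graph Filters

A filter of length $K\ge1$ with taps $H_0,\dots,H_K$ is the map $H_S(v)=\sum_{k=0}^K S^kvH_k$. We set

$$\|H\|_p=\max_k\sup_{z\neq0}\frac{\|zH_k\|_p}{\|z\|_p},\qquad \|H\|_{\max}=\max_{k,l,f}|H_k[l,f]| .$$

Thus $\|H\|_\infty$ is the induced ∞-norm of $[H_0,\dots,H_K]^T$, as in [1]. Let $S_K=[I,S,\dots,S^K]$.

**Assumption 1.** The largest absolute row sum of $S_K(t)$ satisfies $\|S_K(t)\|_\infty\le s$ for all $t$.

This is the graph assumption of [1], in the form made explicit in [10]. It does not require $S$ to be symmetric. We put $d=s-1$. The triangle inequality gives

$$|H_S(v)|_p\le s\|H\|_p|v|_p,\qquad |H_S(v)|_\infty\le s\|H\|_{\max}|v|_1. \tag{1}$$

### B. Gated Graph Neural Network

A layer has state $x\in\mathcal X=[-1,1]^{N\times F}$, input $u\in\mathbb R^{N\times G}$, and dynamics

$$\begin{aligned}
\hat q&=\sigma(\hat A_S(x)+\hat B_S(u)+\hat b),\\
\tilde q&=\sigma(\tilde A_S(x)+\tilde B_S(u)+\tilde b),\\
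y&=\hat q\circ A_S(x)+\tilde q\circ B_S(u)+b,\qquad x^+=\tanh y .
\end{aligned}\tag{2}$$

Here $\sigma$ is the logistic function, and the biases are common to all agents. An input is admissible if $|u|_\infty\le\bar u$. We allow $\bar u=\infty$.

### C. Incremental Input State Stability

**Definition 1.** System (2) is δISS on a sequence $S(t)$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two trajectories in $\mathcal X$ with admissible inputs satisfy

$$|x_1(t)-x_2(t)|_\infty\le\beta(|x_1(0)-x_2(0)|_\infty,t)+\gamma\big(\sup_{t'}|u_1(t')-u_2(t')|_\infty\big).$$

The gate $\hat q$ is at most $\sigma_{\hat q}=\sigma(s\|\hat A\|_\infty+s\bar u\|\hat B\|_\infty+\|\hat b\|_\infty)$, where $\sigma_{\hat q}=1$ if $\bar u=\infty$. For $\bar u=1$, the condition of [1, Theorem 2] is

$$\mathcal A_\delta=\sigma_{\hat q}s\|A\|_\infty+\tfrac14s^2\|A\|_\infty\|\hat A\|_\infty+\tfrac14s^2\|B\|_\infty\|\tilde A\|_\infty<1. \tag{3}$$

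It is stated there with "$\le$", but its proof divides by $1-\mathcal A_\delta$. We compare with the strict form.

## III. ONE-LAYER GGNN STABILITY

We first define a one-step quantity. Let $\|\cdot\|_\diamond$ be any absolute norm on $\mathbb R^F$, such as a weighted $\ell_p$ norm, and define $|v|_\diamond$ and $\|H\|_\diamond$ as above. Put

$$\begin{aligned}
\bar w&=\min\{\tfrac14s\bar u\|B\|_\infty,\ \tfrac12+\|b\|_\infty+\sigma_{\hat q}s\|A\|_\infty\},\\
\mathcal A_\diamond&=\sigma_{\hat q}s\|A\|_\diamond+\tfrac14s^2\|A\|_\infty\|\hat A\|_\diamond+s\bar w\|\tilde A\|_\diamond .
\end{aligned}$$

The first entry of the minimum is omitted if $\bar u=\infty$.

For the main condition, collect the gate taps in $C_k=[\hat A_k/3,\ \tilde A_k]\in\mathbb R^{F\times2F}$ and set

$$\begin{aligned}
L&=s\big(\|A\|_2+(\tfrac12+\|b\|_\infty)\|\tilde A\|_2\big),\\
\Theta&=s^2\sqrt F\,\|A\|_2\|C\|_2,\qquad
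\nu=s^2\sqrt{2F}\,\|A\|_2\|C\|_{\max}.
\end{aligned}$$

We also need a two-step gain. With $e_l$ the unit row vectors, let

$$\mathcal E=\{\pm e_l[A_0,\tilde A_0]\pm d\,e_{l'}[A_k,\tilde A_k]:\ 1\le l,l'\le F,\ 1\le k\le K\},$$

and write its elements as pairs $(\eta,\tilde\eta)$ of vectors in $\mathbb R^F$. For scalar arguments define

$$\psi_b(\zeta,\chi,\tilde\chi)=\sup_{y\in\mathbb R}\Big\{\zeta\tanh y+\operatorname{sech}^2y\,\big[\chi_++(\tilde\chi(y-b))_+\big]\Big\}.$$

For $1\le m\le F$ and $\theta>0$, let

$$W_m(\theta)=\max\sum_{f=1}^F\psi_{b_f}\big(\theta(A_kv)_f,\ (C_kv')_f\,\eta_f,\ (C_kv')_f\,\tilde\eta_f\big). \tag{4}$$

The maximum runs over $0\le k\le K$, over $(\eta,\tilde\eta)\in\mathcal E$, and over Euclidean unit columns $v\in\mathbb R^F$ and $v'\in\mathbb R^{2F}$ with at most $m$ and $2m$ nonzero entries. Finally, put

$$\Lambda_0=0,\qquad\Lambda_m=\inf_{\theta>0}\frac{s^2W_m(\theta)^2}{4\theta},\qquad \nu_m=\nu+\frac L{\sqrt{m+1}} .$$

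**Theorem 1.** Let Assumption 1 hold and let $\bar u\in(0,\infty]$. Suppose that one of the following holds:

(a) $\mathcal A_\diamond<1$ for some absolute norm;

(b) $L<1$ and, for some integer $0\le m\le F$,

$$\mathcal B_m:=\Lambda_m+\frac{\Theta\,(\nu+L^2+\Theta L\nu_m)}{1-L}<1. \tag{5}$$

Then (2) is δISS. More precisely, there are $c>0$ and $\lambda\in(0,1)$, independent of $N$ and of the graphs, such that

$$|x_1(t)-x_2(t)|_\infty\le c\lambda^t|x_1(0)-x_2(0)|_\infty+c\sum_{t'=0}^{t-1}\lambda^{t-1-t'}D(t'), \tag{6}$$

where $D=|u_1-u_2|_\infty+(1+|u_2|_\infty)\|S_{K1}-S_{K2}\|_\infty$. The two trajectories may use different support sequences satisfying Assumption 1.

The proof is in Appendices A and B.

**Remark 1.** For $\bar u=1$ we have $\mathcal A_\infty\le\mathcal A_\delta$, so (a) contains (3). If $\tilde A\ne0$, then $\mathcal A_\delta$ diverges as $B$ grows, while $\mathcal A_\infty$ stays bounded. The reason is that a large gated input saturates the hyperbolic tangent. Condition (b) involves neither $\bar u$, nor the input filters, nor the gate biases.

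**Remark 2.** Expanding both sides shows that $(1-L)(\mathcal B_0-1)=(1+\Theta L)(L+\Theta(L+\nu)-1)$. Hence (b) with $m=0$ is equivalent to

$$L+\Theta(L+\nu)<1. \tag{7}$$

This test needs only spectral norms and largest entries, so it can be used as a training penalty in place of (3). For fixed $m\ge1$, the maximum (4) involves polynomially many discrete choices and two spheres of fixed dimension. The degree grows with $m$, so high levels are mainly of theoretical interest.

## IV. DEEP GGNN STABILITY

In a network of $M$ layers, the first layer receives $u$, and layer $i\ge2$ receives $u^i(t)=x^{i-1}(t+1)$. These later layers may use $\bar u=1$.

**Theorem 2.** Under Assumption 1, suppose that each layer satisfies (a) or (b). Then the stacked state satisfies (6), with constants independent of $N$ and of the graphs.

Different layers may use different conditions. The proof is in Appendix C.

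## V. GGNN STABILITY UNDER COMMUNICATION DELAY

Replace every filter in (2) by

$$[H(v)(t)]_i=\sum_{k=0}^K\sum_{j=1}^NP_k(t)_{ij}\,v_j(t-h_{ijk}(t))\,H_k, \tag{8}$$

with integer delays $0\le h_{ijk}(t)\le\bar h$, $P_0=I$ and $\|[P_0,\dots,P_K]\|_\infty\le s$. The unit-delayed filter considered in [1] has $h_{ijk}=k$ and $P_k(t)=S(t)\cdots S(t-k+1)$.

**Theorem 3.** Suppose that the delays are common to the six filters and to the two trajectories, and that the initial histories lie in $\mathcal X$. Under (a) or (b), estimate (6) holds for the delayed layer, with constants that may depend on $\bar h$. The initial difference and the input terms are replaced by their maxima over the delay window, and $S_K$ is replaced by $[P_0,\dots,P_K]$.

The proof is in Appendix C.

## VI. VALIDATION ON GAUSSIAN NETWORKS

We now compare the conditions with the true stability boundary. Fix $K\ge1$ and $s>1$. Let all biases vanish, and let the entries of all $A_k,\hat A_k,\tilde A_k$ be independent $\mathcal N(0,\varepsilon^2)$ variables. We write "w.h.p." for "with probability tending to one as $F\to\infty$".

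The negative results need inputs that can excite the layer. Put $\mathbf B_k=[B_k,\hat B_k,\tilde B_k]\in\mathbb R^{G\times3F}$.

**Assumption 2 (fully driven layer).** One of the following holds:

- (U) $\bar u=\infty$ and $\mathbf B_0$ has rank $3F$.
- (B) $\bar u=1$, $G=5F$, and the entries of the $\mathbf B_k$ are independent $\mathcal N(0,g_u^2/G)$ variables. Here $g_u$ is a sufficiently large constant. It may depend on $s$, $K$ and the parameter $g$ below, but not on $F$.

Case (B) satisfies the input assumption of [1].

### A. The Stability Threshold

For independent standard normal variables $\zeta,\xi,\eta,\tilde\eta$, define

$$\Psi(r)=\mathbb E\,\psi_0(r\zeta,\xi\eta,\xi\tilde\eta),\qquad c_*=\inf_{r>0}\frac{\Psi(r)^2}{4r},$$

$$g_*=\Big(c_*\,s^2\sqrt{1+(s-1)^2}\Big)^{-1/3}. \tag{9}$$

Appendix D shows that $0.16<c_*<0.51$.

**Theorem 4.** In this model, let $\varepsilon=gF^{-2/3}$ with $g>0$ fixed.

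1. If $g<g_*$, there is an $m$ independent of $F$ for which (b) holds w.h.p. The layer is then δISS for all input filters, all team sizes and all supports satisfying Assumption 1. If $g\le0.4/s$, the closed-form test (7) holds w.h.p.
2. If $g>g_*$ and Assumption 2 holds, there are a team size $N$ independent of $F$ and a periodic support sequence satisfying Assumption 1 on which, w.h.p., the layer is not δISS. These supports are nonsymmetric matrices on star graphs.
3. If $g>c_*^{-1/3}$ and Assumption 2 holds, then w.h.p. the layer fails to be δISS on every support sequence with zero row sums. This includes every sequence of combinatorial Laplacians.

The proof is in Appendices E and F.

**Remark 3.** In this model, no valid test for the class of graphs in Assumption 1 can improve on (5) by a fixed factor greater than one. Since $\sqrt{1+d^2}\ge s/\sqrt2$, we have $g_*<2.07/s$. The closed-form test (7) is therefore within a factor $5.2$ of the threshold.

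### B. Comparison with One-Step Certificates

Call a norm on $\mathbb R^F$ *certifying* if, for one isolated agent ($N=1$, $S=0$), the map $x\mapsto x^+$ is nonexpansive on $\mathcal X$ for every admissible input. Any proof of one-step contraction in a constant norm that covers all graphs of Assumption 1 yields such a norm.

**Theorem 5.** In the Gaussian model, let Assumption 2 hold and let $\varepsilon\le F^{-1/2}$.

1. If $\varepsilon\ge3F^{-1}$, then w.h.p. $\mathcal A_\delta>1$ and no diagonally weighted $\ell_1$ or $\ell_\infty$ norm is certifying.
2. If $\varepsilon\ge5F^{-3/4}$, then w.h.p. no norm $(xPx^T)^{1/2}$ with $P\succ0$ is certifying, even if $P$ depends on the weights.

The proof is in Appendix G. Theorem 1 thus admits weights larger than those allowed by (3) by a factor of order $F^{1/3}$. It gains a factor of order at least $F^{1/12}$ over any extension of the tests in [7], [8] that proves one-step contraction of (2) in a constant quadratic norm.

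## VII. CONCLUSIONS

We obtained δISS conditions for GGNNs that contain (3), allow unbounded inputs, and persist under stacking and bounded delays. For wide, fully driven Gaussian layers with zero biases, they locate the worst-case stability threshold to leading order. We do not claim necessity for arbitrary trained weights. The threshold for weak or low-dimensional inputs, and the best constant for symmetric supports, remain open.

## APPENDIX

### A. The Variational Equation

Given two trajectories, interpolate linearly in $\mu\in[0,1]$ their initial states, their matrices $P_k(t)=S(t)^k$, and their filtered inputs $B_S(u),\hat B_S(u),\tilde B_S(u)$. Run (2) with the interpolated data. We keep the notation $H_S(v)$ for $\sum_kP_kvH_k$. By convexity, the identity $P_0=I$, the row-sum bound $s$, the estimates (1) and the bounds on the filtered inputs all persist.

Let $\delta(t)=\partial x(t)/\partial\mu$. Put $a=A_S(x)$, $\tau=\operatorname{sech}^2y$ and

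$$w=\tilde q\circ B_S(u)=y-b-\hat q\circ a. \tag{10}$$

Then $\delta(t+1)=J_t\delta(t)+e(t)$, where

$$J\delta=\tau\circ\big[\hat q\circ A_S(\delta)+\hat q\circ(1-\hat q)\circ a\circ\hat A_S(\delta)+(1-\tilde q)\circ w\circ\tilde A_S(\delta)\big]. \tag{11}$$

Since $\cosh^2y\ge1+y^2$, we have $|y|\operatorname{sech}^2y\le\frac12$. The two expressions in (10) therefore give

$$|a|_\infty\le s\|A\|_\infty,\qquad |\tau\circ(1-\tilde q)\circ w|_\infty\le\bar w. \tag{12}$$

The term $e$ collects the $\mu$-derivatives of the filtered inputs and the terms $\sum_k(\partial_\mu P_k)xH_k$ for $H\in\{A,\hat A,\tilde A\}$. Each has entries bounded by a constant times $D(t)$. Each is multiplied entrywise by one of $\tau\hat q$, $\tau\tilde q$, $\tau\hat q(1-\hat q)a$ and $\tau(1-\tilde q)w$, which are bounded by (12). Hence $|e(t)|_\infty\le c_0D(t)$, with $c_0$ independent of $N$ and of the graphs.

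It suffices to bound $|\delta(t)|_\infty$ by the right side of (6), because integration over $\mu$ then proves (6).

### B. Proof of Theorem 1

Under (a), equations (11) and (12) give $|J\delta|_\diamond\le\mathcal A_\diamond|\delta|_\diamond$, since absolute norms are monotone. Iteration and the equivalence of norms on $\mathbb R^F$ give (6).

For (b), insert (10) into (11). This gives $J=\mathcal L+\mathcal M$, where

$$\begin{aligned}
\mathcal L\delta&=\tau\circ\big[\hat q\circ A_S(\delta)+(1-\tilde q)\circ(y-b)\circ\tilde A_S(\delta)\big],\\
\mathcal M\delta&=\tau\circ a\circ\hat q\circ\big[(1-\hat q)\circ\hat A_S(\delta)-(1-\tilde q)\circ\tilde A_S(\delta)\big].
\end{aligned}\tag{13}$$

Let $\Pi_t$ keep, in each row $i$, the $m$ positions where $|a_{if}(t)|$ is largest, and set the others to zero.

**Lemma 1.** For every signal $\delta$,

$$|\mathcal L\delta|_2\le L|\delta|_2,\qquad|\mathcal M\delta|_1\le\Theta|\delta|_2,\qquad|\mathcal M\delta|_2\le\nu|\delta|_1,$$

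$$|(I-\Pi)\mathcal M\delta|_2\le\frac{\Theta}{\sqrt{m+1}}|\delta|_2 .$$

*Proof.* The first bound follows from (1).

For $q\in[0,1]$ we have $9q^2(1-q)\le1+q$. Indeed, the left side is at most $1$ when $q\le\frac13$, and it never exceeds $\frac43$. Multiplying by $1-q$ gives $9q^2(1-q)^2+q^2\le1$. With $z=C_S(\delta)$, the Cauchy–Schwarz inequality then yields

$$|(\mathcal M\delta)_{if}|\le|a_{if}|\,(z_{if}^2+z_{i,F+f}^2)^{1/2}. \tag{14}$$

Also $\|a_i\|_2\le s\sqrt F\|A\|_2$. Row $i$ of $\mathcal M\delta$ has $\ell_1$ norm at most $\|a_i\|_2\|z_i\|_2$ and $\ell_2$ norm at most $\sqrt2\|a_i\|_2\|z_i\|_\infty$. Outside the positions kept by $\Pi$, we have $|a_{if}|\le\|a_i\|_2/\sqrt{m+1}$. The other three bounds now follow from (1). ∎

The next lemma uses the fact that $\mathcal L_{t-1}$ and $x(t)$ depend on the same $y(t-1)$.

**Lemma 2.** For every signal $\delta$ and $t\ge1$, $\ |\Pi_t\mathcal M_t\mathcal L_{t-1}\delta|_1\le\Lambda_m|\delta|_1$.

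*Proof.* We may assume $m\ge1$ and $|\delta|_1=1$. Put $\delta'=\mathcal L_{t-1}\delta$ and $z=C_{S(t)}(\delta')$, and fix an agent $i$. By (14), there are unit vectors $v,v'$ as in (4) such that, for every $\theta>0$,

$$\|(\Pi_t\mathcal M_t\delta')_i\|_1\le(a_iv)(z_iv')\le\frac{(\theta a_iv+z_iv')^2}{4\theta}. \tag{15}$$

Moreover,

$$\theta a_iv+z_iv'=\sum_{k,j}P_k(t)_{ij}\,\big[\theta x_j(t)A_kv+\delta_j'C_kv'\big]. \tag{16}$$

Let $(\eta,\tilde\eta)$ be row $j$ of $(A_S(\delta),\tilde A_S(\delta))$ at time $t-1$. It lies in the convex hull of $\mathcal E$, because $P_0=I$ and the other coefficients have absolute sum at most $d$. With $y,\hat q,\tilde q$ taken at agent $j$ and time $t-1$, the bracket in (16) equals

$$\sum_f\Big\{\theta(A_kv)_f\tanh y_f+\operatorname{sech}^2y_f\,(C_kv')_f\big[\hat q_f\eta_f+(1-\tilde q_f)(y_f-b_f)\tilde\eta_f\big]\Big\}.$$

This expression is affine in $(\eta,\tilde\eta)$, so it is at most its value at some point of $\mathcal E$. Since the gates lie in $[0,1]$, that value is at most $W_m(\theta)$. Replacing $(v,v')$ by $(-v,-v')$ gives the same bound for the absolute value. Hence (16) is at most $sW_m(\theta)$ in modulus, and (15) proves the lemma. ∎

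We now split the variation as $\delta=\delta^1+\delta^2+\delta^3+\delta^4$. Start with $\delta^4(0)=\delta(0)$ and the other parts zero, and set

$$\begin{aligned}
\delta^{1+}&=\Pi\mathcal M\delta^3+\mathcal M\delta^4,\\
\delta^{2+}&=(I-\Pi)\mathcal M\delta^3,\\
\delta^{3+}&=\mathcal L\delta^1,\\
\delta^{4+}&=\mathcal M\delta^1+(\mathcal L+\mathcal M)\delta^2+\mathcal L(\delta^3+\delta^4)+e .
\end{aligned}$$

The right sides add up to $J\delta+e$. Define

$$n_1=|\delta^1|_1,\quad n_2=\max\{|\delta^2|_1,\sqrt{m+1}\,|\delta^2|_2\},\quad n_3(t)=n_1(t-1),\quad n_4=|\delta^4|_2,$$

with $n_3(0)=0$. Then $|\delta^3|_2\le Ln_3$, and the two lemmas give, componentwise,

$$n(t+1)\le\Gamma n(t)+\begin{bmatrix}0\\0\\0\\|e(t)|_2\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}0&0&\Lambda_m&\Theta\\0&0&\Theta L&0\\1&0&0&0\\\nu&\nu_m&L^2&L\end{bmatrix}. \tag{17}$$

For $\iota>0$ take

$$p_1=1,\quad p_3=1+\iota,\quad p_2=\Theta Lp_3+\iota,\quad p_4=\frac{\nu+\nu_mp_2+L^2p_3+\iota}{1-L}.$$

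The last three rows of $\Gamma p<p$ hold by construction. The first entry of $\Gamma p$ tends to $\mathcal B_m<1$ as $\iota\to0$. So $\Gamma p\le\lambda p$ for some small $\iota$ and some $\lambda\in(0,1)$.

The function $V=\max_ln_l/p_l$ therefore satisfies $V(t+1)\le\lambda V(t)+c_1D(t)$. Finally, $|\delta|_\infty\le n_1+n_2+Ln_3+n_4\le c_2V$ and $V(0)\le\sqrt F|\delta(0)|_\infty/p_4$. None of the constants depends on $N$ or on the graphs, so (6) follows. ∎

### C. Proofs of Theorems 2 and 3

*Theorem 2.* For layer $i\ge2$, the forcing in (6) is at most $|x_1^{i-1}(t+1)-x_2^{i-1}(t+1)|_\infty+2D(t)$. Substitute the estimates of the layers successively, and let $\lambda$ be the largest of their rates. The resulting kernels are convolutions of at most $M$ geometric sequences, so they are $O((t+1)^{M-1}\lambda^t)$. Any rate in $(\lambda,1)$ gives (6). ∎

*Theorem 3.* The bounds (1), (12) and Lemma 1 hold with the signal norms on their right sides maximized over the delay window.

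Under (b), put $\delta^4=\delta$ and $n_3=0$ on the initial window, and let $n_3(t+1)=\max_{t-\bar h\le t'\le t}n_1(t')$. In each bracket of (16), $x_j$ and $\delta_j'$ carry the same time stamp, because the filters share their delays. Hence Lemma 2 also holds with a maximum over the window, and so does (17). Under (a), take $V=|\delta|_\diamond$. In both cases,

$$V(t+1)\le\lambda\max_{t-\bar h\le t'\le t}V(t')+c_1D(t).$$

Let $\lambda'=\lambda^{1/(\bar h+1)}$ and let $V_0$ be the maximum of $V$ on the initial window. Define $E(t)=\lambda'^{\,t}V_0$ for $t\le0$, and $E(t+1)=\lambda'E(t)+c_1D(t)$ for $t\ge0$. Then $E(t')\le\lambda'^{-\bar h}E(t)$ for $t-\bar h\le t'\le t$, and induction gives $V\le E$. ∎

### D. The Constant $c_*$

Let $\omega$ be uniform on $[0,1]$ and independent of the standard normal variables $\zeta,\xi,\eta,\tilde\eta$. A *rule* is a bounded measurable function $y=y(\zeta,\xi,\eta,\tilde\eta,\omega)$. For a rule, put

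$$X=\mathbb E\,\zeta\tanh y,\qquad Y=\mathbb E\operatorname{sech}^2y\,\big[(\xi\eta)_++(\xi\tilde\eta y)_+\big].$$

**Lemma 3.** The supremum of $XY$ over all rules equals $c_*$, and $0.16<c_*<0.51$.

*Proof.* We have $\mathbb E(\xi\eta)_+=1/\pi$. Thus $|X|\le\sqrt{2/\pi}$ and $0\le Y\le2/\pi$, so $XY\le(2/\pi)^{3/2}<0.51$. The rule $y=y_0\operatorname{sign}\zeta$ with $\tanh y_0=1/\sqrt3$ gives

$$XY=\sqrt{\frac2{3\pi}}\cdot\frac{2(1+y_0)}{3\pi}>0.16.$$

The set of attainable pairs $(X,Y)$ is convex, since rules can be mixed using $\omega$. Also $\Psi(r)=\sup(rX+Y)$ over all rules. To approach this supremum, choose pointwise the best $y$ among the first $n$ rationals, and use dominated convergence.

Let $(X_*,Y_*)$ maximize $XY$ on the closure of the attainable set. Both coordinates are positive. For every $r>0$,

$$\Psi(r)^2\ge(rX_*+Y_*)^2\ge4rX_*Y_* .$$

First-order optimality on a convex set gives $Y_*X+X_*Y\le2X_*Y_*$ for all attainable pairs. So at $r=Y_*/X_*$ we have $\Psi(r)=2Y_*$, and equality holds above. Hence $c_*=X_*Y_*$. ∎

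### E. Proof of Theorem 4, Part 1

Put $s_2=\sqrt{1+d^2}$. Let $\Omega$ be the event that all recurrent taps have spectral norm at most $2.1\,\varepsilon\sqrt F$ and entries at most $3\varepsilon\sqrt{\log F}$ in modulus. It holds w.h.p. by standard Gaussian estimates [18]. On $\Omega$,

$$L=O(F^{-1/6}),\quad\Theta=O(F^{1/6}),\quad\nu=O(F^{-1/3}\sqrt{\log F}),\quad\Theta L\le15s^3g^3 .$$

The left side of (7) is thus at most $15s^3g^3+o(1)$. This proves the claim for $g\le0.4/s$. For fixed $m$ we also obtain

$$\mathcal B_m\le\Lambda_m+\frac{225s^6g^6}{\sqrt{m+1}}+o(1). \tag{18}$$

To bound $\Lambda_m$, fix $r,\iota>0$ and take $\theta=\varepsilon s_2r$. Fix $k,v,v'$ in (4), together with the indices and signs that define an element of $\mathcal E$. Let $T$ consist of $l$, $l'$ and the features in the supports of $v$ and $v'$. Then $|T|\le3m+2$.

For $f\notin T$, the variables $(A_kv)_f$ and $(C_kv')_f$ use tap entries in row $f$ and in columns from $T$. The variables $\eta_f$ and $\tilde\eta_f$ use entries in column $f$ and in rows from $T$. All these Gaussian variables are therefore independent, also across different $f\notin T$. Their standard deviations are $\varepsilon$, $c'\varepsilon$ with $c'\le1$, $\varepsilon s_2$ and $\varepsilon s_2$.

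By homogeneity, summand $f$ of (4) divided by $\varepsilon^2s_2$ is distributed as $\psi_0(r\zeta,c'\xi\eta,c'\xi\tilde\eta)$, with standard normal $\zeta,\xi,\eta,\tilde\eta$. Moreover,

$$0\le\psi_0(r\zeta,c'\xi\eta,c'\xi\tilde\eta)\le\psi_0(r\zeta,\xi\eta,\xi\tilde\eta)\le r|\zeta|+|\xi|(|\eta|+|\tilde\eta|).$$

The last variable is subexponential. By Bernstein's inequality [18], the normalized sum over $f\notin T$ exceeds $F(\Psi(r)+\iota)$ with probability at most $e^{-c''F}$, where $c''>0$ depends only on $r$ and $\iota$.

For each pair of supports, take $1/F$-nets of the two unit spheres, of sizes at most $(3F)^m$ and $(3F)^{2m}$. The total number of choices is polynomial in $F$, so w.h.p. the bound holds for all of them.

On $\Omega$, the terms with $f\in T$ contribute $O(\log F)$ to the normalized sum. Since $\psi_0$ is 1-Lipschitz in each argument, moving $(v,v')$ to the nearest net point also changes that sum by $O(\log F)$. Hence, w.h.p.,

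$$W_m(\theta)\le\varepsilon^2s_2F(\Psi(r)+2\iota),\qquad\Lambda_m\le g^3s^2s_2\frac{(\Psi(r)+2\iota)^2}{4r}.$$

If $g<g_*$, choose $r$ and $\iota$ so that the last expression is below one. Then choose $m$ large enough in (18). ∎

### F. Proof of Theorem 4, Parts 2 and 3

We construct an unstable periodic trajectory. By Lemma 3, there is a rule with

$$\kappa:=g^3s^2s_2XY>1.$$

We work on the event $\Omega$. Throughout, $N$ is an even number independent of $F$, to be fixed in Step 3.

**Step 1: graphs and orbit.** Label the agents $0,\dots,N-1$, and call $j(t)=t\bmod N$ the *center* at time $t$. Let $S(t)_{i,j(t)}=d$ for $i\ne j(t)$, and let all other entries vanish. Then $S(t)^2=0$ and $\|S_K(t)\|_\infty=s$.

We prescribe $y,\hat q,\tilde q$ and set $x(t+1)=\tanh y(t)$, with $x(0)=0$. For now the gates may equal $0$ or $1$, and $J_t$ is defined by (13). An entry is *muted* if $\hat q=0$ and $\tilde q=1$. The corresponding entry of $J_t\delta$ is then zero.

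For $f\ge2$ and $k\in\{0,1\}$, put

$$\zeta_f^k=\frac{A_k[f,1]}\varepsilon,\qquad\xi_f^k=-\frac{\tilde A_k[f,1]}\varepsilon,$$

$$\eta_f=\frac{A_0[1,f]+dA_1[1,f]}{\varepsilon s_2},\qquad\tilde\eta_f=\frac{\tilde A_0[1,f]+d\tilde A_1[1,f]}{\varepsilon s_2}.$$

These are independent standard normal variables. Draw independent uniform variables $\omega_f$. An agent in *setting $k$* has feature 1 muted with $y_1=0$, and for $f\ge2$ it uses

$$y_f=y(\zeta^k_f,\xi^k_f,\eta_f,\tilde\eta_f,\omega_f),\qquad\hat q_f=\mathbf 1\{\xi_f^k\eta_f>0\},\qquad1-\tilde q_f=\mathbf 1\{\xi^k_f\tilde\eta_fy_f>0\}.$$

The schedule is as follows.

- At even $t$, agent $j(t+1)$ uses setting 1 and all others use setting 0. The center $j(t)$ keeps these values of $y$ but has all its entries muted.
- At odd $t$, $y=0$ everywhere. Feature 1 of each agent other than the center has $\hat q=1$ and $\tilde q=0$. All other entries are muted.

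The schedule has period $N$, and $x(t)=0$ at even times.

**Step 2: the two-step gain.** Let $\mathcal V$ be the $N$-dimensional space of signals with rows $\delta_i=\alpha_ie_1$. Start from such a signal at an even time $t$, and write $j=j(t)$ and $j'=j(t+1)$. Since $a=0$ at time $t$, for $i\ne j$ and $f\ge2$ we have

$$\delta^+_{if}=\tau_{if}\Big[\hat q_{if}\big(\alpha_iA_0[1,f]+d\alpha_jA_1[1,f]\big)+(1-\tilde q_{if})y_{if}\big(\alpha_i\tilde A_0[1,f]+d\alpha_j\tilde A_1[1,f]\big)\Big].$$

Put $\alpha_i'=(\alpha_i+d^2\alpha_j)/s_2^2$ for $i\ne j$, and $\alpha'_j=0$. Given the variables that define the setting, the two linear combinations of tap entries have conditional means $\varepsilon s_2\alpha_i'\eta_f$ and $\varepsilon s_2\alpha'_i\tilde\eta_f$. For an agent $i$ in setting $k$, the law of large numbers gives, in probability,

$$\frac1{\varepsilon F}\sum_{f\ge2}\xi_f^k\delta^+_{if}\to s_2Y\alpha_i',\qquad\frac1F\sum_{f\ge2}\zeta_f^k\,x_{if}(t+1)\to X .$$

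At time $t+1$, each agent $i\ne j'$ applies tap 0 to its own data, produced in setting 0. It applies tap 1 to the data of $j'$, produced in setting 1. Hence

$$\frac{a_{i1}}{\varepsilon F}\to sX,\qquad-\frac{\tilde A_S(\delta^+)_{i1}}{\varepsilon^2F}\to s_2Y(\alpha'_i+d\alpha'_{j'}).$$

By (13), its new first entry is $A_S(\delta^+)_{i1}-a_{i1}\tilde A_S(\delta^+)_{i1}$. The first term is $O(\varepsilon^2F)=o(1)$. Since $\varepsilon^3F^2=g^3$, the entry converges to $\kappa(\alpha_i'+d\alpha'_{j'})/s$.

Thus the restriction of $J_{t+1}J_t$ to $\mathcal V$ converges in probability to $\kappa Q_{t+1}Q_t$, where

$$(Q_t\alpha)_{j(t)}=0,\qquad(Q_t\alpha)_i=(1-\vartheta_t)\alpha_i+\vartheta_t\alpha_{j(t)}\quad(i\ne j(t)).$$

Here $\vartheta_t=d^2/s_2^2$ for even $t$, and $\vartheta_t=d/s$ for odd $t$.

**Step 3: the team size.** Let $\vartheta=\min_t\vartheta_t>0$, and define

$$\phi_i(t)=1-(1-\vartheta)^{(t-1-i)\bmod N},\qquad\bar\phi=1-(1-\vartheta)^{N-1}.$$

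The center has $\phi_{j(t)}(t)=\bar\phi$, which is the largest entry, and $\phi_{j(t)}(t+1)=0$. For the other agents,

$$(Q_t\phi(t))_i\ge(1-\vartheta)\phi_i(t)+\vartheta\bar\phi\ge\bar\phi\,\phi_i(t+1).$$

So $Q_t\phi(t)\ge\bar\phi\,\phi(t+1)$. The matrices are nonnegative, and $\phi$ is periodic, nonnegative and nonzero. Therefore $Q=\kappa^{N/2}Q_{N-1}\cdots Q_0$ has spectral radius at least $(\kappa\bar\phi^2)^{N/2}$. Fix an even $N$ for which this exceeds one.

**Step 4: gates inside $(0,1)$.** Replace the gate values $0$ and $1$ by $\iota$ and $1-\iota$, keeping $y$ and hence $x$. Let $\Phi^\iota=J_{N-1}\cdots J_0$, and take operator norms with respect to the Frobenius norm.

By (13), $\|J_t\|=O(\varepsilon\sqrt F)$ at even times. At odd times $|a|_\infty=O(\varepsilon F)$, so $\|J_t\|=O((1+\varepsilon F)\varepsilon\sqrt F)$. The change of each $J_t$ obeys the same bound multiplied by $\iota$. Since $\varepsilon^2F(1+\varepsilon F)=O(1)$, we obtain, uniformly in $F$,

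$$\|\Phi^0\|=O(1),\qquad\|\Phi^\iota-\Phi^0\|=O(\iota).$$

The last step of the period is odd, so $\Phi^0$ has range in $\mathcal V$. On $\mathcal V\oplus\mathcal V^\perp$, write

$$\Phi^0=\begin{bmatrix}Q^{(F)}&Z\\0&0\end{bmatrix},\qquad\bar\Phi=\begin{bmatrix}Q&Z\\0&0\end{bmatrix},$$

where $\|Z\|=O(1)$ and $Q^{(F)}\to Q$ in probability.

Choose a closed disc outside the closed unit disc that contains an eigenvalue of $Q$ and has none on its boundary. The block form shows that the resolvent of $\bar\Phi$ is bounded on this boundary, uniformly in $F$. For a small fixed $\iota$, w.h.p., no matrix on the segment from $\bar\Phi$ to $\Phi^\iota$ has an eigenvalue on the boundary. Hence $\Phi^\iota$ has an eigenvalue in the disc, of modulus greater than one.

**Step 5: inputs.** The prescribed orbit solves (2) if

$$B_S(u)=\frac{y-\hat q\circ a}{\tilde q},\qquad\hat B_S(u)=\sigma^{-1}(\hat q)-\hat A_S(x),\qquad\tilde B_S(u)=\sigma^{-1}(\tilde q)-\tilde A_S(x),$$

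with entrywise division. Let $R_i\in\mathbb R^{3F}$ collect the right sides for agent $i$. Then $\|R_i\|_2=O(\sqrt F)$. With $j$ the center, the equations read

$$u_j\mathbf B_0=R_j,\qquad u_i\mathbf B_0=R_i-d\,u_j\mathbf B_1\quad(i\ne j). \tag{19}$$

In case (U) they are solvable.

In case (B) we use the fact that a Gaussian image of a cube contains a large ball, as in Kashin representations [20]. For a standard Gaussian matrix $U\in\mathbb R^{G\times n}$, Gordon's min–max inequality [19] gives

$$\mathbb E\min_{\|v\|_2=1}\|Uv\|_1\ge G\sqrt{2/\pi}-\sqrt{Gn}.$$

For $n=3F$ and $G=5F$, the right side exceeds $0.023\,G$. The minimum is a $\sqrt G$-Lipschitz function of $U$, so by Gaussian concentration it exceeds $G/50$ w.h.p.

Now $\|Uv\|_1$ is the support function of $\{uU:\|u\|_\infty\le1\}$. Hence, w.h.p., every $R\in\mathbb R^{3F}$ equals $u\mathbf B_0$ for some $u$ with

$$\|u\|_\infty\le\frac{50\|R\|_2}{g_u\sqrt G}.$$

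Also, $\mathbf B_1$ has spectral norm at most $2g_u$ w.h.p. In (19) we obtain successively $\|u_j\|_\infty=O(1/g_u)$, $\|u_j\mathbf B_1\|_2=O(\sqrt F)$ and $\|u_i\|_\infty=O(1/g_u)$. The constants are independent of $F$ and $g_u$. The inputs are therefore admissible when $g_u$ is a large enough constant.

**Conclusion.** With these periodic inputs, the period map is smooth, fixes $x=0$, and has Jacobian $\Phi^\iota$ there. By Lyapunov's indirect method, this fixed point is unstable. Definition 1 with $u_1=u_2$ would imply its Lyapunov stability. This proves part 2.

For part 3, take one isolated agent and a rule with $g^3XY>1$. Use period two and no center: setting 0 at even times, and the odd step above at odd times. Step 2 with $d=0$ gives the limiting multiplier $g^3XY$, and Steps 4 and 5 apply unchanged. So the isolated agent has an unstable periodic orbit w.h.p.

If $S(t)\mathbf 1=0$, agents with equal states and equal inputs evolve exactly as isolated agents. The instability therefore occurs on every such sequence. ∎

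### G. Proof of Theorem 5

Let $a_f^\star=\sum_l|A_0[l,f]|$. By concentration and a union bound, $a_f^\star=(\sqrt{2/\pi}+o(1))\varepsilon F$ uniformly in $f$, w.h.p.

*Part 1.* At $x=0$ and $u=0$, the Jacobian is $\delta\mapsto\delta A_0/2$. Its induced norm in any diagonally weighted $\ell_1$ or $\ell_\infty$ norm is at least the spectral radius of the entrywise absolute value $|A_0|/2$. This radius is at least $\frac12\min_fa_f^\star$, which exceeds one w.h.p. when $\varepsilon\ge3/F$. Since $\sigma_{\hat q}\ge\frac12$, the same lower bound holds for $\mathcal A_\delta$.

*Part 2.* Suppose that $P$ gives a certifying norm. Then every Jacobian has induced norm at most one.

Fix $f$ and take $x_l=\operatorname{sign}A_0[l,f]$, so that $a_f=a_f^\star$. Prescribe $y=0$ and all gates equal to $\frac12$, except that $\tilde q_f$ is either $\frac14$ or $\frac34$. Since $\varepsilon\le F^{-1/2}$, the targets in Step 5 have norm $O(\sqrt F)$ on $\Omega$. Both choices are thus realized by admissible inputs, w.h.p. for all $f$ at once.

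By (13), the two Jacobians differ by the rank-one map $\delta\mapsto\frac14a_f^\star(\delta\tilde A_0)_f\,e_f$. Its induced norm is at most two, which means

$$\tfrac14a_f^\star\,\big[(\tilde A_0^TP^{-1}\tilde A_0)_{ff}\,P_{ff}\big]^{1/2}\le2 .$$

Multiply over $f$, and apply Hadamard's determinant inequality to both positive semidefinite matrices. The factors $\det P$ cancel, leaving

$$\min_fa_f^\star\cdot|\det\tilde A_0|^{1/F}\le8. \tag{20}$$

The variable $\det(\tilde A_0/\varepsilon)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi^2_F$. Since $\log\chi_j^2$ has mean $\log j+O(1/j)$ and variance $O(1/j)$, we have $|\det\tilde A_0|^{1/F}=(e^{-1/2}+o(1))\varepsilon\sqrt F$ w.h.p.

The left side of (20) is therefore $(\sqrt{2/(\pi e)}+o(1))\varepsilon^2F^{3/2}$. For $\varepsilon\ge5F^{-3/4}$ it exceeds $12$ w.h.p., which contradicts (20). ∎
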